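# The Minimax Rate of Order-Free System Identification from Partial Observations under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the first $2k$ Markov parameters of a stable, partially observed linear system of unrestricted order can be learned from a trajectory of length $T$, when an adaptive adversary may attack the state with probability $p$ at each time. Existing guarantees stop at an error floor that does not decrease with $T$. We show that the minimax error is $T^{-\beta}$ up to logarithmic factors, and we determine $\beta$ exactly. For causal attacks, $\beta$ is positive throughout the previously studied range $p<\frac1{4k-2}$, and it can lie on either side of $1/2$. The upper bound comes from an estimator that fits a few long stretches of data very precisely, and every smaller exponent is attained in polynomial time. The lower bound comes from a bounded attack that alternately masks the output, reveals it, and forges the output of another system.

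## I. Introduction

When only part of the state is measured, system identification usually begins with the Markov parameters. Least squares estimates them at the rate $T^{-1/2}$ under independent noise [5], [6], and under disturbances that cannot react to recent inputs [7].

Kim and Lavaei [1] allow adversarial disturbances that occur with probability $p<\frac1{4k-2}$, a condition that does not involve the system order. Their $\ell_1$-norm estimator recovers the first $2k$ Markov parameters exactly if the state matrix satisfies $A^{2k-1}=0$. Otherwise its error bound is proportional to $\|A^{2k-1}\|_2$, however long the trajectory is.

The floor persists in later work. For a contraction factor $\rho$, the $\ell_2$-norm estimator of [2] has error $O(\rho^s)$ with $s<\frac1{2p}$, and Remark 1 there suggests that this is the best achievable. The work [3] proves that a floor is unavoidable for certain nonlinear systems when the attacks grow with $T$. It leaves linear systems and uniformly bounded attacks open. Errors that decrease with $T$ are obtained in [2], [4], but only for attacks in a known low-dimensional subspace, with a known observation matrix, and up to a linear transformation of the Markov parameters.

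In this paper, we ask how much a longer trajectory is worth when the system order and the attack directions are both unrestricted. We prove that, up to logarithmic factors, the minimax error is $T^{-\beta}$, where

$$\beta=\log\frac1\rho\cdot\left(\frac1{\log\frac1{1-p}}-\frac1{\log\frac1\mu}\right)_+ . \tag{1}$$

For an adversary who sees past and present inputs, $\mu$ is the second root in $(0,1)$, besides $1-p$, of $\mu^{2k-1}(1-\mu)=(1-p)^{2k-1}p$.

The two fractions in (1), multiplied by $\log T$, are the lengths of two longest runs in the sense of Erdős and Rényi [10]. The first is the longest stretch without an attack. The second is the longest stretch over which the adversary can imitate a false model. The learner must spend the second length on verification, and only the difference is left for old attacks to decay. We show that:

1. an estimator that knows neither the order, nor $\rho$, nor the attack size attains the exponent $\beta$, and a polynomial-time version attains any smaller exponent;
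2. no estimator attains a larger exponent, even for systems of order $O(\log T)$.

Our estimator is related to least median of squares [8] and random sample consensus [9]. The longest attack-free stretch also drives the lower bound of [3]. Our masking step uses a mixture device familiar from Huber's contamination model [12].

Sections II and III give the preliminaries and the model. Section IV proves the upper bound and Section V the lower bound. Section VI evaluates the exponent, and Section VII concludes.

**Notation.** For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_{\min}$ is the smallest singular value. We write $x^{(i)}$ for the $i$th entry of $x$, $\mathbf e_i$ for the $i$th basis vector, and $z_+=\max\{z,0\}$. Logarithms are natural. Constants in $O(\cdot)$, and the meaning of "large $T$", may depend on the parameters $k,d,p,\rho,m,r$ of Section III, but not on $n,\eta,\gamma$.

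## II. Preliminaries

Fix an integer $h\ge1$ and $p\in(0,1)$. Let $P_j$ be the probability that $j$ independent Bernoulli$(p)$ variables contain no $h$ consecutive zeros.

*Definition 1 (Run rate):* The number $\mu=\mu(p)$ is the positive solution of

$$\sum_{i=1}^h p(1-p)^{i-1}\mu^{-i}=1. \tag{2}$$

The left side is strictly decreasing in $\mu$. It is less than one at $\mu=1$ and equals $hp/(1-p)$ at $\mu=1-p$. Hence $\mu<1$, and $\mu<1-p$ exactly when $p<\frac1{h+1}$. By the implicit function theorem, $\mu$ is smooth in $p$. Summing (2) gives $\mu^h(1-\mu)=(1-p)^hp$.

The following estimate is classical [11, Ch. XIII].

**Lemma 1.** *For all $j\ge0$, we have $\mu^j\le P_j\le\mu^{j-h+1}$ and $P_{j+1}\ge pP_j$.*

*Proof:* For $j<h$, $P_j=1$. For $j\ge h$, conditioning on the position of the first one gives $P_j=\sum_{i=1}^hp(1-p)^{i-1}P_{j-i}$. The two-sided bound follows by induction from (2). Appending a one creates no run of zeros, which gives the last claim. ∎

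We also use the trigonometric Remez inequality [13, Thm. 5.1.2].

**Lemma 2.** *Let $f$ be a real trigonometric polynomial of degree at most $\ell$. If $|f|\le1$ on $[-\pi,\pi)$ outside a set of measure at most $\theta\le\pi/2$, then $\max|f|\le e^{4\ell\theta}$.*

## III. Problem Formulation

We observe $(u_t,y_t)_{t=0}^{T-1}$ from the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^r$, and the inputs $u_t\sim N(0,\gamma^2I_m)$ are independent. As in [1], the target is the Markov parameter matrix

$$G_k^*=[D\ \ CB\ \ CAB\ \cdots\ CA^{2k-2}B].$$

*Assumption 1 (System class):* For some $\rho\in(0,1)$, $\|A\|_2\le\rho$ and $\|B\|_2,\|C\|_2,\|D\|_2\le1$. The order $n$ is arbitrary.

*Assumption 2 (Probabilistic attack with look-ahead $d$):* The inputs, a sequence $(\xi_t)$ of independent Bernoulli$(p)$ variables, and the adversary's private randomness $\zeta$ are mutually independent. The initial state is a function of $\zeta$. The attack $w_t$ is a function of

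$$\zeta,\quad \xi_0,\dots,\xi_t,\quad u_0,\dots,u_{t+d},$$

and vanishes when $\xi_t=0$. These functions may depend on the system. Moreover, $\|x_0\|_2\le\eta$ and $\|w_t\|_2\le\eta$.

Here $d\ge-1$ is an integer. The case $d=-1$ covers an adversary who sees $x_0,\dots,x_t$, as in [2], [3]. With $d=0$ it also sees the current input, and with $d>0$ it anticipates inputs. Set

$$h=2k-1+d,$$

assume $h\ge1$, and take $\mu$ from Definition 1. Define

$$a=\log\frac1{1-p},\qquad b=\log\frac1\mu,\qquad \tau=\Big(\frac1a-\frac1b\Big)_+,\qquad\beta=\tau\log\frac1\rho .$$

Thus $\beta>0$ exactly when $p<\frac1{2k+d}$. For $d\le0$, this includes the whole range of [1].

We call a time $t\ge h$ *quiet* if $\xi_{t-h}=\dots=\xi_{t-1}=0$. The attacks before a quiet time $t$ have seen none of the inputs $u_{t-2k+1},\dots,u_t$.

*Definition 2 (Minimax error):* Let $\mathcal E(T)$ be the infimum of all $e$ for which some estimator satisfies $\mathbb P(\|\hat G_k-G_k^*\|_F\le e)\ge3/4$ for every system and adversary obeying Assumptions 1 and 2.

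## IV. Estimation of the Markov Parameter Matrix with a Frame-Quantile Estimator

### A. Estimation Error for a General System

Suppose that $p<\frac1{h+1}$, so that $b>a$. Choose a depth $\ell\ge\max\{h,2k-1\}$ and set

$$R=\Big\lceil\frac{a\ell+\log30}{b-a}\Big\rceil,\quad W=\ell+R,\quad M=\Big\lfloor\frac TW\Big\rfloor,\quad q_0=(1-p)^W,\quad N=\Big\lceil\frac{Mq_0}2\Big\rceil .$$

These choices give

$$q_0\ge30\mu^R,\qquad q_0^{-1}\le e^a\,30^{a/(b-a)}\,e^{\ell/\tau}. \tag{3}$$

Split the first $MW$ times into $M$ consecutive *frames* of length $W$. The last $R$ times of a frame are its *test times*. A frame is *clean* if $\xi_t=0$ throughout it.

Let $V_t=[u_t^\top\ \cdots\ u_{t-\ell}^\top]^\top$. For an output coordinate $i$ and a vector $g\in\mathbb R^{m(\ell+1)}$, the *score* of a frame is the maximum of $|y_t^{(i)}-g^\top V_t|$ over its test times. Let $Q_i(g)$ be the $N$th smallest of the $M$ scores.

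For an integer $J\ge1$, let $\mathcal G$ be the set of vectors in $[-1,1]^{m(\ell+1)}$ whose entries are multiples of $1/J$. The estimator is

$$\hat g_i\in\arg\min_{g\in\mathcal G}Q_i(g). \tag{4}$$

The $i$th row of $\hat G_k$ is $\Pi\hat g_i$, where $\Pi$ keeps the first $2km$ entries.

For the analysis, let $g_i^*$ be the $i$th row of $[D\ CB\ \cdots\ CA^{\ell-1}B]$, and set

$$s=\max\{h,2k\},\qquad\kappa=\frac{\mu^s}{2R}.$$

The next lemma limits how often the adversary can make a false model fit.

**Lemma 3.** *Fix $i$ and $g$ with $\Delta_g:=\|\Pi(g-g_i^*)\|_2>0$. For any $N$ prescribed frames, the probability that all of their scores are at most $\kappa\gamma\Delta_g$ is at most $(2\mu^R)^N$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p<\frac1{h+1}$. Given $\delta\in(0,1]$, suppose that*

$$T\ge16\,W q_0^{-1}\log\frac{2r|\mathcal G|}\delta . \tag{5}$$

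*Then, with probability at least $1-\delta$,*

$$\|\hat G_k-G_k^*\|_F\le\frac{2R\sqrt r}{\mu^s\gamma}\Big(\max_{t<T}\|CA^\ell x_t\|_\infty+\frac1J\max_{\ell\le t<T}\|V_t\|_1\Big). \tag{6}$$

*Proof:* Fix $i$ and $g\in\mathcal G$ with $\Delta_g>0$. Lemma 3 and (3) give

$$\mathbb P\big(Q_i(g)\le\kappa\gamma\Delta_g\big)\le\binom MN(2\mu^R)^N\le\Big(\frac{4e\mu^R}{q_0}\Big)^N\le e^{-N}.$$

Hence, except with probability $r|\mathcal G|e^{-N}$,

$$\kappa\gamma\|\Pi(g-g_i^*)\|_2\le Q_i(g)\quad\text{for all } g\in\mathcal G\text{ and all } i. \tag{7}$$

The number of clean frames is Binomial$(M,q_0)$. By the Chernoff bound, it is at least $N$ except with probability $e^{-Mq_0/8}$. Condition (5) implies $Mq_0\ge8\log(2r|\mathcal G|/\delta)$, so both events hold with probability at least $1-\delta$.

At a test time of a clean frame,

$$y_t^{(i)}-g_i^{*\top}V_t=(CA^\ell x_{t-\ell})^{(i)}.$$

Since there are at least $N$ such frames, every $g$ satisfies

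$$Q_i(g)\le\max_t\|CA^\ell x_t\|_\infty+\|g-g_i^*\|_\infty\max_t\|V_t\|_1. \tag{8}$$

The entries of $g_i^*$ lie in $[-1,1]$, so some $g\in\mathcal G$ has $\|g-g_i^*\|_\infty\le1/J$. Apply (7) to $\hat g_i$, use $Q_i(\hat g_i)\le Q_i(g)$, and apply (8) to $g$. Summing the squared row errors gives (6). ∎

*Remark 1:* Theorem 1 replaces $A^{2k-1}$ in the bound of [1] by $A^\ell$, for any depth $\ell$, without lowering $p$. By (3), the cost is a trajectory of length $e^{\ell/\tau}$ up to factors polynomial in $\ell$ and $\log J$. The proof never uses the bound $\eta$, so (6) also holds for unbounded attacks.

### B. The Rate and Its Attainment in Polynomial Time

The search in (4) can be restricted to a short list. Fix an integer $\nu$. For every set of $\nu$ frames, compute a least-squares fit of $y_t^{(i)}$ on $V_t$ over their test times, and round it to a nearest point of $\mathcal G$. The *restricted estimator* minimizes $Q_i$ over these at most $T^\nu$ candidates.

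**Lemma 4.** *Fix $\epsilon\in(0,1)$ and an integer $\nu\ge1024\,m(b-a)/(a\epsilon)$. Let $X$ have the rows $V_t^\top$ for the test times of $\nu$ prescribed frames. Then $\mathbb P(\sigma_{\min}(X)\ge\gamma e^{-\epsilon\ell})\to1$ as $\ell\to\infty$.*

*Proof:* See Appendix B. ∎

**Theorem 2.** *Under Assumptions 1 and 2, there is $c=O(1)$ such that, for large $T$,*

$$\mathcal E(T)\le\Big(1+\frac\eta\gamma\Big)T^{-\beta}(\log T)^c .$$

*If $0<\beta'<\beta$, the restricted estimator with a suitable constant $\nu$ has error at most $(1+\eta/\gamma)T^{-\beta'}$ with probability at least $3/4$, for $T$ large depending also on $\beta'$. It uses polynomially many arithmetic operations in $T$.*

*Proof:* If $\beta=0$, take $\hat G_k=0$. Otherwise, set

$$\ell=\lfloor\tau(\log T-5\log\log T)\rfloor,\qquad J=2^{\ell^2},\qquad\delta=\tfrac18.$$

By (3), the right side of (5) is $O(\ell^4e^{\ell/\tau})=O(T/\log T)$, so (5) holds for large $T$.

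With probability at least $15/16$, we have $\max_t\|u_t\|_2=O(\gamma\sqrt{\log T})$. Also, $\|x_t\|_2\le(\eta+\max_t\|u_t\|_2)/(1-\rho)$. The bound (6) is therefore

$$O\big((1+\eta/\gamma)\,\rho^\ell(\log T)^{3/2}\big).$$

Since $\rho^\ell=O(T^{-\beta}(\log T)^{5\beta})$, the first claim follows.

For the second claim, choose $\epsilon\in(0,1)$ with $\epsilon\tau<\beta-\beta'$, and choose $\nu$ as in Lemma 4. For large $T$, we have $N\ge\nu$. The first $\nu$ clean frames are determined by $(\xi_t)$, which is independent of the inputs. Lemma 4 thus applies to them, with failure probability at most $1/16$. Their rounded least-squares fit $g$ then satisfies

$$\|g-g_i^*\|_\infty\le\frac{\sqrt{\nu R}\,e^{\epsilon\ell}}\gamma\max_t\|CA^\ell x_t\|_\infty+\frac1J .$$

Inequality (7) covers all candidates, since they lie in $\mathcal G$. Using this $g$ in (8) multiplies the previous error bound by at most $e^{\epsilon\ell}\le T^{\epsilon\tau}$ and a power of $\log T$. Computing and scoring all candidates takes $T^{\nu+1}$ operations, up to logarithmic factors. ∎

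## V. Hiding the True System from Every Estimator

We now construct two systems with attacks that make their data almost identically distributed. At each time, the adversary is in one of three modes:

- $Z_t=+1$: it shows the true output;
- $Z_t=-1$: it forges the output of the other system;
- $Z_t=0$: it masks the output with noise.

Forging is possible for $h$ steps after an attack. Masking is possible for $\ell$ steps, provided that the two systems differ by about $\rho^\ell$. After that, the true output is exposed. To hide these exposures, the adversary also shows the true output voluntarily, at a rate that makes the law of $Z$ symmetric under $Z\mapsto-Z$.

*Definition 3 (Symmetric mode law):* Let $\lambda=\frac1{4\ell}$ and $c_j=P_j/P_{j-1}$. Under the law $\mathbb Q$, a sequence starts from $Z_0=0$ and evolves as follows.

- After a $0$, the next letter is $+1$ or $-1$ with probability $\lambda$ each, and $0$ otherwise.
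- When the current run of a nonzero letter has length $j$, that letter is repeated with probability $c_j$. Otherwise the next letter is $0$.

The law $\mathbb Q$ is invariant under $Z\mapsto-Z$. The next lemma shows that the adversary can nearly realize it without knowing future attack times.

**Lemma 5.** *Let $\ell\ge h+1$ and $R\ge1$ be integers such that $\lambda\le p$ and*

$$32\,\ell^2(1-p)^{\ell-h}\mu^{-h}\sum_{j=0}^{R-1}\Big(\frac{1-p}\mu\Big)^j\le1. \tag{9}$$

*There is a process $(Z_t)_{t\ge1}$, with $Z_t$ a function of $\xi_0,\dots,\xi_{t-1}$ and private randomness, such that:*

*(a) $Z_t=-1$ only if $\xi_{t'}=1$ for some $t'\ge0$ with $t-h\le t'\le t-1$;*

*(b) $Z_t=+1$ whenever $t\ge\ell$ and $\xi_{t-\ell}=\dots=\xi_{t-1}=0$;*

*(c) the law of $(Z_1,\dots,Z_T)$ is within total variation distance $T\mu^{R-h}$ of its law under $\mathbb Q$.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *For every $p\in(0,1)$, there is $c=O(1)$ such that, for large $T$,*

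$$\mathcal E(T)\ge\min\Big\{\rho^{2k-2},\ \frac\eta\gamma\,T^{-\beta}(\log T)^{-c}\Big\}.$$

*The bound already holds for two systems of order $O(\log T)$ that differ only in $B$.*

*Proof:* By padding with zeros, we may assume $m=r=1$.

*Step 1: Parameters.* Let $\alpha=1/\log T$, and define $p'$ by $(1-p')(1-\alpha)=1-p$. Using private randomness, the adversary writes

$$\xi_t=\max\{\xi_t',\xi_t''\},$$

where $\xi_t'\sim\text{Bernoulli}(p')$ and $\xi_t''\sim\text{Bernoulli}(\alpha)$ are independent. Let $a',b',\mu'$ be the quantities associated with $p'$. By smoothness, $|a'-a|$ and $|b'-b|$ are $O(1/\log T)$. In this proof, set

$$R=h+\Big\lceil\frac{\log(16T)}{b'}\Big\rceil,\qquad\ell=\Big\lceil\tau\log T+\frac4a\log\log T\Big\rceil .$$

With $p'$ in place of $p$, the sum in (9) is at most $R\,e^{(b'-a')_+R}=O(T^{a\tau}\log T)$. Also, $(1-p')^\ell=O(T^{-a\tau}(\log T)^{-4})$. The left side of (9) is therefore $O(1/\log T)$. For large $T$, Lemma 5 applied to $(\xi_t')$ gives a process $Z$ within distance $1/16$ of $\mathbb Q$. This process is independent of the inputs and of $(\xi_t'')$.

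*Step 2: The two systems.* Let $H=\gamma\sqrt{2\log(32T)}$, and set

$$\Delta=\min\Big\{\rho^{2k-2},\ \frac{\alpha\eta\rho^\ell\sqrt{1-\rho^2}}{4H}\Big\},\qquad\sigma=\frac{\Delta H}\alpha .$$

Take $n=\ell$, with $A\mathbf e_1=0$ and $A\mathbf e_j=\rho\,\mathbf e_{j-1}$ for $j\ge2$. For $\vartheta\in\{+1,-1\}$, let

$$B=\vartheta\Delta\rho^{-(2k-2)}\mathbf e_{2k-1},\qquad C=\mathbf e_1^\top,\qquad D=0.$$

Both systems satisfy Assumption 1, and their matrices $G_k^*$ are $2\Delta$ apart.

Regard $x_0$ as an attack $w_{-1}$, and set all other signals to zero at negative times. Then

$$y_t=\vartheta\Delta u_{t-2k+1}+o_t,\qquad o_t=\sum_{j=1}^\ell\rho^{j-1}w_{t-j}^{(j)} .$$

An attack at time $t$ can thus overwrite the pending offsets $o_{t+1},\dots,o_{t+\ell}$ with any values. If the old and new values are at most $2\sigma$ in magnitude, then

$$\|w_t\|_2\le\frac{4\sigma\rho^{-\ell}}{\sqrt{1-\rho^2}}\le\eta .$$

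Let $v_t$ be $\Delta$ times the value of $u_{t-2k+1}$ clipped to $[-H,H]$, so that $|v_t|\le\alpha\sigma$. Define $\tilde y_t=\vartheta v_t+o_t$. With probability at least $15/16$, no clipping occurs and $\tilde y_t=y_t$ for all $t<T$.

*Step 3: The attack.* The adversary draws all private randomness in advance. This includes independent variables $\chi_t$ that are uniform on $[-(1-\alpha)\sigma,(1-\alpha)\sigma]$. It keeps $o_0=0$.

At time $t=-1$, and at every time $t$ with $\xi_t'=1$, it computes the modes that will occur during the next $\ell$ steps if $\xi'$ stays zero. For these times $t'\ge1$, it writes

$$o_{t'}=\begin{cases}0,&Z_{t'}=+1,\\-2\vartheta v_{t'},&Z_{t'}=-1,\\ \chi_{t'},&Z_{t'}=0.\end{cases} \tag{10}$$

By Lemma 5(a), a planned forgery has $t\ge0$ and $t'\le t+h$. It therefore uses an input of index at most $t+h-2k+1=t+d$, as permitted.

At any time, the most recent plan agrees with the actual mode. If that plan is more than $\ell$ steps old, the offset is zero, and the mode is $+1$ by Lemma 5(b). Hence (10) holds at all times $t'\ge1$.

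Finally, the adversary corrects the mask. If $Z_t=0$, then (10) makes $\tilde y_t$ uniform on

$$I_t=\vartheta v_t+[-(1-\alpha)\sigma,(1-\alpha)\sigma]\subseteq[-\sigma,\sigma].$$

If also $\xi_{t-1}''=1$, the adversary instead overwrites $o_t$ at time $t-1$ so that $\tilde y_t$ is uniform on $[-\sigma,\sigma]\setminus I_t$. It knows $Z_t$ at that time, and it knows $v_t$ because $h\ge1$. All offsets are at most $2\sigma$ in magnitude, so Assumption 2 holds.

*Step 4: Indistinguishability.* The interval $I_t$ occupies a fraction $1-\alpha$ of $[-\sigma,\sigma]$, and the correction occurs with probability $\alpha$. Given the inputs and $Z$, the masked outputs are therefore independent and exactly uniform on $[-\sigma,\sigma]$. The other outputs are $\tilde y_t=\vartheta Z_tv_t$, and $\tilde y_0=0$.

Thus, changing the sign of $\vartheta$ has the same effect on the law of $(u,\tilde y)$ as changing the sign of $Z$. Since $\mathbb Q$ is symmetric, the two laws of $(u,\tilde y)$ are within distance $1/8$. Accounting for clipping, the two laws of $(u,y)$ are within distance $1/4$.

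An estimator with error less than $\Delta$ with probability at least $3/4$ under both laws would force this distance to be at least $1/2$. Hence $\mathcal E(T)\ge\Delta$. Substituting $\ell$, $\alpha$ and $H$ completes the proof. ∎

*Remark 2:* For fixed $\eta,\gamma>0$, Theorems 2 and 3 give

$$\log\mathcal E(T)=-\beta\log T+O(\log\log T).$$

They also answer, for linear systems with Gaussian inputs, the questions of [3, Remark 3.6]. When $\beta>0$, uniformly bounded attacks cannot create an error floor. A floor of $\rho^{2k-2}$ does occur once $\eta\ge\gamma T^\beta(\log T)^c$, and no smaller power of $T$ suffices.

*Remark 3:* The model of [1] does not specify which inputs the adversary sees. Some limit is necessary for a polynomial rate, since $\beta=0$ once $d\ge1/p-2k$.

## VI. Numerical Examples

We evaluate (1) with $d=0$. These are asymptotic exponents, and the logarithmic factors may be substantial at moderate $T$.

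*Example 1:* One experiment in [1] uses $\rho=0.6$, $k=5$ and $p=1/20$. Then $\mu\approx0.828$ and $\beta\approx7.2$. The optimal error decays much faster than $T^{-1/2}$, while the earlier bounds stay constant.

*Example 2:* For $k=1$, we have $\mu=p$. With $\rho=0.6$ and $p=0.45$, which also satisfies $p<\frac1{4k-2}$, we obtain $\beta\approx0.21$. Here no estimator attains the rate $T^{-1/2}$.

## VII. Conclusion

We determined the minimax error for the Markov parameter matrix of a system of unrestricted order under probabilistic adversarial attacks, up to logarithmic factors. Its exponent is set by the gap between the longest attack-free stretch and the longest possible forgery. The exact logarithmic factor remains open. Our polynomial-time estimator has a large degree, and it is also open whether a fast estimator can attain the same exponent.

## Appendix

### A. Proof of Lemma 3

Condition on $\zeta$ and on the whole sequence $(\xi_t)$. The inputs remain independent Gaussians.

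If $t$ is quiet, every attack before $t$ occurs by time $t-h-1$. It thus depends only on inputs of index at most $t-h-1+d=t-2k$. At a quiet test time,

$$y_t^{(i)}-g^\top V_t=\big(\Pi(g_i^*-g)\big)^\top\Pi V_t+f_t(u_0,\dots,u_{t-2k})$$

for some function $f_t$. Given $u_0,\dots,u_{t-2k}$, this residual is Gaussian with standard deviation $\gamma\Delta_g$. Its magnitude is therefore at most $\kappa\gamma\Delta_g$ with conditional probability at most $\kappa$. The residual depends on no input after $u_t$.

In each frame, select the first quiet test time. Then repeatedly select the first quiet test time that is at least $s$ steps after the previous selection. Let $S$ be the number of selections in the frame.

Any two selected times, including times in different frames, are at least $2k$ apart. Successive conditioning bounds the probability in the lemma, given $\zeta$ and $(\xi_t)$, by the product of $\kappa^S$ over the prescribed frames. Since $\ell\ge h$, each $S$ depends only on the $\xi_t$ in its own frame. It remains to show that $\mathbb E\kappa^S\le2\mu^R$.

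Let $\varphi(j)$ be this expectation for $j$ consecutive test times, with $\varphi(j)=1$ for $j\le0$. By Lemma 1, none of $j\ge1$ consecutive times is quiet with probability $P_{j+h-1}\le\mu^j$. Because $s\ge h$, the search restarts on fresh Bernoulli variables after each selection. Conditioning on the position $j'$ of the first selection gives

$$\varphi(j)\le\mu^j+\kappa\sum_{j'=1}^j\mu^{j'-1}\varphi(j-j'-s+1).$$

The bound $\varphi(j)\le2\mu^j$ holds for $j\le0$. For $1\le j\le R$, induction gives

$$\varphi(j)\le\mu^j+2\kappa R\mu^{j-s}=2\mu^j.\qquad∎$$

### B. Proof of Lemma 4

Scale so that $\gamma=1$, and fix a unit vector $v=(v_0,\dots,v_\ell)$ with $v_j\in\mathbb R^m$. The sequence $v^\top V_t$ is stationary and Gaussian, with spectral density

$$f(\omega)=\Big\|\sum_{j=0}^\ell v_je^{-\mathrm ij\omega}\Big\|_2^2 .$$

This is a nonnegative trigonometric polynomial of degree at most $\ell$ with mean one. The set $\Omega=\{f>e^{-\epsilon\ell}\}$ has measure greater than $\epsilon/5$, since Lemma 2 would otherwise give $\max f<1$.

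Let $\Sigma$ be the $R\times R$ Toeplitz matrix whose symbol is the indicator of $\Omega$. Its eigenvalues lie in $[0,1]$, and its trace is $R|\Omega|/(2\pi)\ge\epsilon R/32$. Hence at least $\epsilon R/64$ of its eigenvalues are at least $\epsilon/64$.

The covariance of $v^\top V_t$ over the test times of one frame dominates $e^{-\epsilon\ell}\Sigma$, and different frames are independent. For large $\ell$, it follows that

$$\mathbb P\big(\|Xv\|_2\le2e^{-\epsilon\ell}\big)\le\big(16\epsilon^{-1/2}e^{-\epsilon\ell/2}\big)^{\nu\epsilon R/64}\le e^{-\nu\epsilon^2\ell R/256}\le e^{-4\epsilon m\ell^2},$$

where the last step uses $R\ge a\ell/(b-a)$.

For large $\ell$, the unit sphere has an $e^{-2\epsilon\ell}$-net of size at most $(3e^{2\epsilon\ell})^{m(\ell+1)}\le e^{3\epsilon m\ell^2}$. With probability tending to one, $\|Xv\|_2>2e^{-\epsilon\ell}$ on the whole net. By Markov's inequality for $\|X\|_F^2$, we also have $\|X\|_2\le e^{\epsilon\ell}$ with probability tending to one. Together these give $\sigma_{\min}(X)\ge e^{-\epsilon\ell}$. ∎

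### C. Proof of Lemma 5

Put $q=1-p$, $Z_0=0$ and $\xi_{-1}=1$. Let $E_t$ be the event in (b), which is empty for $t<\ell$. Call a word *regular* if it contains no $R$ consecutive letters $+1$.

We define $Z$ recursively. Once $Z_1,\dots,Z_{t-1}$ are defined, let

$$\epsilon_t=\mathbb P(E_t\mid Z_1,\dots,Z_{t-1}).$$

This is a deterministic function of the past modes. If the past word is not regular, or if $E_t$ occurs, set $Z_t=+1$. Otherwise, apply the following rules with fresh private coins.

1. If $Z_{t-1}=-1$, set $Z_t=0$ when $t$ is quiet, and $Z_t=-1$ when it is not.
2. If the current run of $+1$ has length $j\ge1$, set $Z_t=0$ with probability $\frac{1-c_j}{1-\epsilon_t}$, and $Z_t=+1$ otherwise.
3. If $Z_{t-1}=0$, set $Z_t=-1$ with probability $\xi_{t-1}\lambda/p$. Failing that, set $Z_t=+1$ with probability $\frac{\lambda-\epsilon_t}{1-\lambda-\epsilon_t}$, and $Z_t=0$ otherwise.

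Since $c_j\ge p\ge\lambda$, these are valid probabilities whenever $\epsilon_t\le\lambda$. Properties (a) and (b) follow from the rules. We prove the following by induction on $t$.

> After every regular word of positive probability, $\epsilon_t\le\lambda$, and $Z_t$ has the conditional law prescribed by $\mathbb Q$.

*The transition law, given $\epsilon_t\le\lambda$.* If $Z_{t-1}=-1$, then $E_t$ is impossible because $\ell\ge h+1$. A run of $-1$ that starts at $t_0$ has $\xi_{t_0-1}=1$. It reaches length $j+1$ exactly when the fresh variables $\xi_{t_0},\dots,\xi_{t_0+j-1}$ contain no $h$ consecutive zeros. Its continuation probability at length $j$ is thus $P_j/P_{j-1}=c_j$.

If $Z_{t-1}=+1$, the letter $0$ has probability $(1-\epsilon_t)\frac{1-c_j}{1-\epsilon_t}=1-c_j$.

If $Z_{t-1}=0$, the letter $-1$ has probability $\lambda$, because $\xi_{t-1}$ is independent of the past modes and $\xi_{t-1}=1$ excludes $E_t$. The letter $+1$ has probability

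$$\epsilon_t+(1-\lambda-\epsilon_t)\frac{\lambda-\epsilon_t}{1-\lambda-\epsilon_t}=\lambda .$$

*The bound on $\epsilon_t$, given the claim at earlier times.* Fix a regular word $z=(z_1,\dots,z_{t-1})$ of positive probability, and write $\pi_i=\mathbb Q(z_i\mid z_1,\dots,z_{i-1})$. By the induction hypothesis, each prefix of $z$ has probability equal to the product of its $\pi_i$.

Rules 2 and 3 have the following consequence. If $\xi_{i-1}=0$, $z_{i-1}\ne-1$, and $E_i$ fails, then the probability of choosing $z_i$ is at most

$$\pi_i/(1-2\lambda). \tag{11}$$

Split $E_t$ into the events $E_{t,j}$, $j\ge0$, on which the last index before $t$ with $\xi=1$ is $t_*=t-\ell-1-j\ge-1$. Suppose that $E_{t,j}$ is compatible with $z$. Then $z_{t-j}=\dots=z_{t-1}=+1$, so $j<R$. Moreover, all times from $i_0=t_*+h+1$ to $t-1$ are quiet, so none carries the letter $-1$.

We bound the joint probability of $E_{t,j}$ and $z$ in time order:

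- The prefix through $i_0$ contributes at most $\prod_{i\le i_0}\pi_i$.
- The fresh zeros $\xi_{i_0},\dots,\xi_{t-1}$ contribute $q^{\ell+j-h}$.
- Each letter with $i_0<i<t-j$ contributes at most (11), and there are fewer than $\ell$ of them.
- The last $j$ letters contribute at most one.

Since $(1-2\lambda)^{-\ell}\le2$, dividing by $\prod_{i<t}\pi_i$ gives

$$\mathbb P(E_{t,j}\mid z)\le\frac{2q^{\ell+j-h}}{\prod_{i=t-j}^{t-1}\pi_i}.$$

For $j=0$, the denominator is one. If the last $j\ge1$ letters begin a run, it equals $\lambda P_{j-1}$. If they extend a run of length $j'\ge1$, it equals $P_{j'+j-1}/P_{j'-1}$. By Lemma 1, it is at least $\lambda\mu^{j+h}$ in every case. Hence (9) yields

$$\epsilon_t\le\frac{2q^{\ell-h}}{\lambda\mu^h}\sum_{j=0}^{R-1}\Big(\frac q\mu\Big)^j\le\lambda ,$$

which closes the induction.

The law of $Z$ and $\mathbb Q$ therefore assign the same probability to every regular word of length $T$. Their total variation distance is at most the $\mathbb Q$-probability of an irregular word. A union bound over the start of the long run bounds this by $T\lambda P_{R-1}\le T\mu^{R-h}$, proving (c). ∎

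## References

[1] J. Kim and J. Lavaei, "System identification from partial observations under adversarial attacks," *IEEE Conference on Decision and Control*, 2025. arXiv:2504.00244.

[2] J. Kim and J. Lavaei, "Bridging batch and streaming estimations to system identification under adversarial attacks," arXiv:2509.15794.

[3] J. Kim, Y. Fang, and J. Lavaei, "On the sharp input-output analysis of nonlinear systems under adversarial attacks," *International Conference on Machine Learning*, 2026. arXiv:2505.11688.

[4] J. Kim and J. Lavaei, "Defense filters for robust learning of partially observed dynamical systems," arXiv:2610.21935.

[5] S. Oymak and N. Ozay, "Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

[6] T. Sarkar, A. Rakhlin, and M. A. Dahleh, "Finite time LTI system identification," *Journal of Machine Learning Research*, vol. 22, 2021.

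[7] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," *Conference on Learning Theory*, 2019.

[8] P. J. Rousseeuw, "Least median of squares regression," *Journal of the American Statistical Association*, vol. 79, 1984.

[9] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Communications of the ACM*, vol. 24, 1981.

[10] P. Erdős and A. Rényi, "On a new law of large numbers," *Journal d'Analyse Mathématique*, vol. 23, 1970.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[12] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Annals of Statistics*, vol. 46, 2018.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
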